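# Time horizon and group size set the level of cooperation in stochastic multiplicative growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing protects wealth from multiplicative noise, and it is known to be individually advantageous for two identical agents with an infinite time horizon. Here we treat a finite horizon $T$ and a group of any size $G$. The agents are identical, start with equal wealth, choose a constant sharing rate, and maximize their expected final log-wealth. With time measured in units of the inverse noise variance, we prove that selection on small mutations sustains sharing beyond a critical horizon of order $\ln G$. We determine the selected rate asymptotically when $T$ diverges at least as fast as a power of $G$. In large groups with $T=G^\theta$ and $1<\theta<2$, this rate produces a Pareto law whose exponent is $\theta$ itself, and cheating by any fixed amount is heavily penalized. For $T\gg G^2\ln G$ the selected rate is asymptotic to $T/4G^2$ and is a strict Nash equilibrium.

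---

*Introduction.—* Why individuals contribute to a pool from which all can draw is an old question in biology and economics [1,2]. Free riding is expected to become more attractive as groups grow and as horizons shrink. The reach of any mechanism for cooperation therefore depends on how much time it needs in a group of given size.

Multiplicative growth provides one such mechanism. A geometric Brownian motion typically grows at rate $\mu-\sigma^2/2$, whereas $G$ agents who pool everything grow at rate $\mu-\sigma^2/2G$ [3,4]. Fant, Mazzarisi, Panizon and Grilli [5] turned this observation into a game, in which agent $i$ chooses her own sharing rate $\alpha_i\ge0$:

$$
dx_i=\mu x_i\,dt+\sigma x_i\,dB_i+\frac1G\sum_j(\alpha_jx_j-\alpha_ix_i)\,dt. \tag{1}
$$

For two identical agents and an infinite horizon, they found that the best reply to any positive rate is a larger one, so that sharing escalates without bound. They studied larger groups and finite horizons by simulation, and observed a critical horizon for pairs.

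With a common rate $\alpha$, Eq. (1) is the Bouchaud–Mézard model [6]. For $G\to\infty$ its relative wealth has an inverse gamma law with Pareto exponent $\nu=1+2\alpha/\sigma^2$. Finite-size effects and the link with the random energy model are discussed in Refs. [7,8]. The rate is usually an external parameter, although it has also been tied to a planner's optimal tax [9] and to a prescribed trading cost [10].

In this Letter the rate is chosen by selfish agents with a finite horizon. We locate the critical horizon up to a constant factor for every $G$. We then find the selected rate, and with it the Pareto exponent. Finally, we test this rate against large deviations. All proofs are in the Supplemental Material (SM).

*Benefit and cost of sharing.—* We take $G\ge2$, independent Brownian motions $B_i$, the Itô convention, and $x_i(0)=1$. We set $\mu=0$ and $\sigma=1$. Units are restored by $T\to\sigma^2T$ and $\alpha\to\alpha/\sigma^2$.

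If agent 1 shares at rate $\beta$ and all others at rate $\alpha$, her payoff is $U(\beta|\alpha)=\mathbb E\ln x_1(T)$, as proposed in Ref. [5]. The selection gradient is

$$
S(\alpha)=\partial_\beta U(\beta|\alpha)\big|_{\beta=\alpha}.
$$

We model evolution by small mutations through the adaptive dynamics $\dot\alpha=S(\alpha)$ [11]. Every symmetric pure Nash equilibrium with $\alpha>0$ is a zero of $S$.

Our starting point is an exact splitting (SM S2),

$$
S=\mathcal B-\mathcal C,\qquad \mathcal B=\frac1G\frac{d}{d\alpha}U(\alpha|\alpha). \tag{2}
$$

Both terms are integrals of nonnegative quantities. The benefit $\mathcal B$ accumulates over the whole horizon. The cost $\mathcal C$ is paid near its end. To see why, go backward from $T$ until a unit of wealth is worth the same to agent 1 whether she or agent 2 holds it. By reflection, the two agents are interchangeable at all earlier times.

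*Emergence of cooperation.—* Complete defection is always a strict Nash equilibrium, since $U(\beta|0)=-T/2-\beta T(1-1/G)$. The first result says when it has a competitor.

**Theorem 1.** There is a universal constant $K_0$ such that, for all $G\ge2$:

(a) If $Te^T<G/40$, then $S(\alpha)<0$ for every $\alpha\ge0$.

(b) If $T\ge320(K_0+1)\ln G$, then $S>0$ on $[Ge^{-T/320},G^{-K_0}]$, and $S<0$ for all sufficiently large $\alpha$.

The critical horizon is thus of order $\ln G$. Beyond it, the basin of attraction of defection shrinks exponentially with $T$. We call a zero of $S$ with $\alpha\ge Ge^{-T/320}$ a *selected rate*. In case (b), the adaptive dynamics converges to a selected rate from every initial value $\alpha\ge Ge^{-T/320}$.

*Level of cooperation and Pareto exponent.—* Our main result gives the asymptotics of every selected rate. Below, $\psi'(\nu)=\sum_{n\ge0}(\nu+n)^{-2}$, and $\Gamma_\nu$ is a gamma variable of shape $\nu$ and unit scale.

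**Theorem 2.** Let $T\to\infty$ with $\ln T/\ln G\to\theta\in(0,\infty]$. Let $\alpha$ be any selected rate and put $\nu=1+2\alpha$.

(i) If $\theta\le1$, then $\alpha\to0$, $\alpha=G^{\theta-1+o(1)}$, and

$$
\frac{U(\alpha|\alpha)}T\to-\frac12+\frac1{2(2-\theta)}.
$$

(ii) If $\theta>1$ and $T/G^2\to0$, then $\nu\to\theta$.

(iii) If $T/G^2\to\Lambda\in(0,\infty)$, then $\nu$ tends to the unique solution $\nu_*>2$ of

$$
2(\nu_*-2)^2\psi'(\nu_*)=\Lambda.
$$

(iv) If $T/G^2\to\infty$, with $G$ bounded or not, then $\alpha\sim T/4G^2$.

In cases (ii) and (iii), $U(\alpha|\alpha)/T\to0$. Moreover, the empirical distribution of the relative wealths $Gx_i(T)/\sum_jx_j(T)$ converges in probability to the law of $(\nu_*-1)/\Gamma_{\nu_*}$, where $\nu_*=\lim\nu$. This law has Pareto exponent $\nu_*$.

The intuition behind case (ii) is the following. Sharing more changes an agent's final log-wealth at a marginal cost of order one. It helps her mainly during the rare episodes in which she holds a finite fraction of all wealth, because the group is then poorly diversified. These episodes occur at a rate of about $G^{-\nu}$. The balance $TG^{-\nu}\approx1$ gives

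$$
\nu\simeq\frac{\ln(\sigma^2T)}{\ln G}. \tag{3}
$$

Case (i) shows that a vanishing rate can still have a large effect. Of the growth rate lost to fluctuations, the fraction $1/(2-\theta)$ is recovered, which is more than one half.

*Robustness of cooperation to large deviations.—* A zero of the gradient could be vulnerable to a mutant with a very different rate. We address this in two regimes.

**Theorem 3.** (a) There is a universal $K_1$ such that, if $T\ge K_1G^2\ln G$, every selected rate is a strict Nash equilibrium: $U(\beta|\alpha)<U(\alpha|\alpha)$ for all $\beta\ne\alpha$.

(b) Let $G\to\infty$ with $\ln T/\ln G\to\theta\in(1,2)$, and fix $\epsilon>0$. For large $G$, every selected rate satisfies

$$
U(\beta|\alpha)\le U(\alpha|\alpha)-G^\epsilon\qquad\text{for all }0\le\beta\le\alpha-\epsilon.
$$

Moreover, there are rates $\alpha^\circ\to(\theta-1)/2$ such that $\sup_{\beta\ge0}U(\beta|\alpha^\circ)-U(\alpha^\circ|\alpha^\circ)\to0$.

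*Discussion.—* The mechanism of Ref. [5] has three time scales. Sharing first becomes sustainable at $\sigma^2T\sim\ln G$. Its rate becomes comparable to $\sigma^2$ once $\sigma^2T$ exceeds $G$ by a power of $G$. Wealth is nearly equalized only for $\sigma^2T\gg G^2$. Between the last two scales, horizon and group size fix the degree of inequality through Eq. (3). These horizons are long, so the mechanism should produce strong sharing mainly in small or long-lived groups.

Some questions remain. We prove exact optimality against all deviations only for $T\ge K_1G^2\ln G$, and optimality up to a vanishing error for $1<\theta<2$. Elsewhere our results concern small mutations. We do not prove that the selected rate is unique, nor do we find the constant in the critical horizon. Unequal agents and wealth-dependent rates are not covered.

---

## Supplemental Material

### S1. Moments of the relative wealth

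Agent 1 uses the rate $\beta$ and the others use $\alpha>0$. The group is *homogeneous* if $\beta=\alpha$. We write

$$
L=\ln G,\quad \nu=1+2\alpha,\quad \kappa=\ln\frac{G}{\min(\alpha,1)},\quad X=\sum_ix_i,\quad y=\frac xX,\quad z=Gy.
$$

The Euclidean norm is $|\cdot|$, and $\|f\|_r=(\mathbb E|f|^r)^{1/r}$. Positive constants $c,K$ may change from line to line. They may depend on fixed exponents and on stated bounds for the rates, but not on $G$, $T$ or $\beta$.

Since $dX=X\,y\cdot dB$, Itô's formula gives

$$
dz_i=z_i(dB_i-y\cdot dB)+z_i(|y|^2-y_i)\,dt+\big[\alpha(1-z_i)+(\alpha-\beta)z_1(1_{i=1}-1/G)\big]dt. \tag{S1}
$$

With $\tilde\beta=\beta+(\alpha-\beta)/G$, the drift of $z_1^q$ is

$$
qz_1^q\Big[\frac{q-1}2-\tilde\beta-qy_1+\frac{q+1}2|y|^2\Big]+q\alpha z_1^{q-1}. \tag{S2}
$$

In a homogeneous group, $\xi=xe^{(1/2+\alpha)t}$ satisfies

$$
\xi_i(t)=e^{B_i(t)}\xi_i(0)+\lambda\int_0^te^{B_i(t)-B_i(t')}\sum_j\xi_j(t')\,dt',\qquad\lambda=\alpha/G. \tag{S3}
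$$

Iterating (S3) expresses $\xi$ as a sum over paths on the set of agents. A path carries a factor $\lambda$ per jump, times the exponential of the Brownian increments collected along it.

**Lemma 1.** Consider a homogeneous group with any initial shares, and let $I$ be a uniform random index.

(a) For $1\le q<\nu$,
$$\|z_I(t)\|_q\le\|z_I(0)\|_q\,e^{-(\nu-q)t/2}+\frac{2\alpha}{\nu-q},\qquad \|z_I(0)\|_q\le G^{1-1/q}.$$

(b) For $r\ge1$, $\|1/z_i(t)\|_r\le(1+r/\alpha)/(1-e^{-(r+\alpha)t})$. From equal initial wealth, $\|1/z_i(t)\|_r\le\min(e^{rt},1+r/\alpha)$. The latter bound also holds for agent 1 when $\beta\le\alpha$.

*Proof.* (a) Sum (S2) over the agents. Chebyshev's sum inequality gives $\sum y_i^{q+1}\ge|y|^2\sum y_i^q$, so the terms containing $y$ have a nonpositive sum. Hence $N=\|z_I\|_q$ obeys $\dot N\le\alpha-(\nu-q)N/2$.

(b) Take $q=-r$ in (S2). Then $N=\|1/z_i\|_r$ obeys the logistic inequality $\dot N\le(r+\alpha)N-\alpha N^2$. If some initial shares vanish, apply the bound from an arbitrarily small positive time. ∎

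By convexity, the bounds in (b) also hold for $1/(\pi\cdot z)$, for any probability vector $\pi$ independent of the homogeneous group. We use this repeatedly, together with Hölder's inequality.

### S2. Benefit and cost

Let $w(s)$ be the shares of an independent homogeneous group in which agent 1 initially owns everything. Let $\hat w$ be $w$ with coordinate 1 exchanged with a uniformly chosen coordinate, and put $u=G\hat w$. Then $u$ is the relative wealth of a homogeneous group started from a random single owner. In particular, $u$ is exchangeable.

A prime on a vector exchanges coordinates 1 and 2. Let $\tau$ be the first time at which $w_1=w_2$. When they appear together, $y,z$ are taken at time $t=T-s$ and $w,u$ at time $s$. Define

$$
Z=z\cdot w,\quad Z'=z\cdot w',\quad p=\frac{z_1w_1}Z\in[0,1],\quad H(y,w)=\frac{y_1}Z-p,
$$

$$
\delta=(w_1-w_2)1_{s<\tau},\qquad b(s)=\mathbb EH(y,\hat w)=\mathbb E\frac{y_1(1-u_1)}{y\cdot u}.
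$$

Write $H=H(y,w)$. Formula (S4) below is a finite-time form of the classical sensitivity formula for random matrix products [12].

**Lemma 2.** We have

$$
U(\beta|\alpha)-U(\alpha|\alpha)=(\beta-\alpha)S(\beta|\alpha),\qquad S(\beta|\alpha):=\int_0^T\mathbb EH\,ds, \tag{S4}
$$

and $S(\alpha)=S(\alpha|\alpha)$. Furthermore,

$$
b=\frac{G-1}{2G}\,\mathbb E\big[y_1(y_1-y_2)\gamma_s(y)\big],\qquad \gamma_s(y)=\mathbb E_u\frac{(u_1-u_2)^2}{(y\cdot u)(y\cdot u')}, \tag{S5}
$$

$$
b-\mathbb EH=\frac{G-1}G\,\mathbb E[\delta k],\qquad k=\frac{z_1\big[Z'+(z_2-z_1)(w_2-1/G)\big]}{ZZ'}. \tag{S6}
$$

On $\{\delta>0\}$, $|k|\le z_1\big(2/Z+1/(ZZ')\big)$.

*Proof.* Let $v(t)$ be the first row of the homogeneous propagator from $t$ to $T$. It is independent of $x(t)$. Reversing the paths in (S3) shows that $v(T-s)$, normalized to sum one, has the law of $w(s)$. Variation of constants gives

$$
\frac d{dt}(v\cdot x)=(\beta-\alpha)\,x_1\Big(\frac1G\sum_jv_j-v_1\Big).
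$$

At $t=0$ and $t=T$, the product $v\cdot x$ is the final wealth of agent 1 without and with her deviation, respectively. Integrating the logarithmic derivative proves (S4). The bound $|H|\le1+1/\min_i z_i$ gives continuity in the rates by dominated convergence.

For (S5), write $1-u_1=G^{-1}\sum_j(u_j-u_1)$. All $j\ge2$ contribute equally. Average the term $j=2$ over $u\leftrightarrow u'$, using $y\cdot u-y\cdot u'=(y_1-y_2)(u_1-u_2)$.

Similarly, $b-\mathbb EH=\frac{G-1}G\mathbb E[H(y,w')-H(y,w)]$. By the strong Markov property, $w$ and $w'$ have the same law on $\{\tau\le s\}$, so this event contributes zero. On its complement, direct subtraction gives $\delta k$. Finally, for $w_1\ge w_2$,

$$
Z'+(z_2-z_1)w_2=\sum_{j\ge3}z_jw_j+z_2(w_1+w_2)\in[0,2Z'],
$$

while $|z_1-z_2|/G\le1$. ∎

For $\beta=\alpha$ we set $\mathcal B=\int_0^Tb\,ds$ and $\mathcal C=\int_0^T(b-\mathbb EH)\,ds$. Here $y$ is exchangeable too, so

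$$
b=\frac{G-1}{4G}\,\mathbb E\big[(y_1-y_2)^2\gamma_s(y)\big]=\frac1G\Big(\mathbb E\frac1Z-1\Big). \tag{S7}
$$

Repeating the proof of (S4) with all rates varied together gives $\frac d{d\alpha}U(\alpha|\alpha)=\int_0^T(\mathbb E[1/Z]-1)\,ds$. This proves Eq. (2). It also shows that $U(\alpha|\alpha)$ increases with $\alpha$, a type of monotonicity known for polymers [13].

**Lemma 3.**

(a) $\mathbb P(\tau>s)\le2e^{-cs/\kappa^2}$, and $e^{-(\alpha+1)s}\le\mathbb E\delta\le e^{-(\alpha-1)s}$.

(b) For $\beta=\alpha$, $0\le b\le G^{-1}\min(e^T-1,1/\alpha)$.

(c) $\frac1{40}\min(T,1,1/\alpha)\le\mathcal C\le K\kappa^3\big(1+1/(G\alpha)\big)$.

(d) For $\alpha$ bounded above and $s\ge1$, $\gamma_s(y)\ge c\alpha^2$ for all $y$. If also $\beta=\alpha$ and $t\ge1$, then $\mathbb E(z_1-z_2)^2\ge c\alpha^2$.

*Proof.* (a) Before $\tau$, the process $R=\ln(w_1/w_2)$ has martingale part $B_1-B_2$ and drift

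$$\frac\alpha G\Big(\frac1{w_1}-\frac1{w_2}\Big)\le-V'(R),\qquad V'(R):=e^{-\kappa}(e^R-1).$$

Define $f$ by $f(0)=0$ and $f'(R)=\int_R^\infty e^{V(R)-V(\tilde R)}d\tilde R$, so that $f''-V'f'=-1$. For $R\ge\kappa$ we have $f'\le1/V'\le2e^{\kappa-R}$. For $R\le\kappa$ we have $f'\le\kappa+2$. Hence $\mathbb E\tau\le\sup f\le K\kappa^2$ from every starting point, and the Markov property gives the exponential tail. The second claim holds because $\delta$ has drift $\delta(|w|^2-w_1-w_2-\alpha)$.

(b) Use (S7) and Lemma 1(b).

(c) The term $z_1(z_1-z_2)/(GZZ')$ of $k$ has nonnegative mean given $w$, as one sees by exchanging $z_1$ and $z_2$. The rest of $k$ is nonnegative on $\{\delta>0\}$ and contributes $\mathbb Ep-1/G$ to (S6). Thus $b-\mathbb EH\ge(\mathbb Ep-1/2)_+$.

In the notation of Lemma 2, $p=x_1(t)v_1(t)/x_1(T)$, and $\mathbb E\ln v_1(t)\ge-(1/2+\alpha)s$. Also $\frac d{dt}\mathbb E\ln x_1=-\frac12-\alpha+\alpha\mathbb E[1/z_1]\le\frac12$. Jensen's inequality gives $\mathbb Ep\ge e^{-(1+\alpha)s}$. Integrating over $s\le\frac14\min(T,1,1/\alpha)$ proves the lower bound.

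For the upper bound, let $\tau_j$ be the first meeting time of $w_1$ and $w_j$, and let $\tau_*=\max_j\tau_j$. Reflection, exchangeability of $y$, and $H\ge-1$ give

$$
b-\mathbb EH\le\frac1G\sum_{j\ge2}\mathbb E\Big[\frac{y_j}Z+1;\ \tau_j>s\Big]\le\Big(1+\frac{1+1/\alpha}G\Big)\mathbb P(\tau_*>s).
$$

By (a) and a union bound, $\mathbb E\tau_*\le KL\kappa^2\le K\kappa^3$.

(d) By Lemma 1(b), the drift of $\ln(u_1/u_2)$ has bounded absolute mean after time $1/2$. Over the last $d\le1/2$ units of time it therefore contributes $O(d)$ in mean. The noise contributes an independent Gaussian of variance $2d$. So $\mathbb P(|\ln(u_1/u_2)|\le\sqrt d/4)\le0.3+K\sqrt d\le1/2$ for a small fixed $d$.

Lemma 1(b) also gives $\min(u_1,u_2)\ge c\alpha$ with probability at least $3/4$. Hence $|u_1-u_2|\ge c\alpha$ with probability at least $1/4$. The same argument applies to $z$. Since $\mathbb E_u\,y\cdot u=\mathbb E_u\,y\cdot u'=1$, Hölder's inequality gives $\gamma_s(y)\ge(\mathbb E|u_1-u_2|^{2/3})^3$. ∎

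### S3. Large rates

Expansions of the infinite-time growth rate at fixed $G$ appear in Ref. [14]. We need a finite-time version that is uniform in $G$.

**Lemma 4.** As $\alpha\to\infty$, uniformly in $G\ge2$ and $T\ge1$,

$$
S(\alpha)=\frac{G-1}{G\alpha}\Big[(1+o(1))\frac T{4G^2\alpha}-1+o(1)\Big].
$$

Also $\alpha\gamma_s(y)\to1$, uniformly in $y$ and in $s\ge s_0:=10\ln(G\alpha)/\alpha$.

*Proof.* Suppose a vector process obeys $df=(-\alpha f+\phi)\,dt+\Sigma\,dB$. Variation of constants and the Burkholder–Davis–Gundy inequality give, for $r\ge2$,

$$
\|f(t)\|_r\le e^{-\alpha t}\|f(0)\|_r+\alpha^{-1}\sup\|\phi\|_r+K\alpha^{-1/2}\sup\|\Sigma\|_r. \tag{S8}
$$

Here $\Sigma$ carries the Hilbert–Schmidt norm, and $K$ does not depend on the dimension.

By Lemma 1, positive and negative moments of any fixed order are bounded for $z_i$ at all times, and for $u_i$ after time $s_0/2$. Applying (S8) to (S1) gives $\|z_i-1\|_r\le K\alpha^{-1/2}$. Applying it again shows that $z_1-z_2$ differs from $\int_0^te^{-\alpha(t-t')}(dB_1-dB_2)$ by $O(1/\alpha)$ in $\|\cdot\|_r$. Thus $\alpha\,\mathbb E(z_1-z_2)^2\to1$ for $t\ge s_0$.

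Restarting at $s_0/2$ gives the same estimates for $u$ at $s\ge s_0$, and hence the claim on $\gamma_s$. By (S7),

$$b=(1+o(1))\frac{G-1}{4G^3\alpha^2}\qquad\text{for } s_0\le s\le T-s_0.$$

By Lemma 3(b), the two end intervals cause an error $O(s_0/(G\alpha))=o(1/\alpha)$.

Finally, $k=1$ when all $z_i=1$, so $\mathbb E[k\,|\,w]\to1$ uniformly in $w$. Lemma 3(a) and (S6) give $\mathcal C=(1+o(1))(G-1)/(G\alpha)$. ∎

### S4. Proof of Theorem 1

(a) Lemma 3(b) gives $\mathcal B\le(Te^T/G)\min(T,1,1/\alpha)$, which is less than $\mathcal C$ by Lemma 3(c). Also $S(0)=-T(1-1/G)$.

(b) Large $\alpha$ is covered by Lemma 4. On the stated interval, $\kappa\ge(K_0+1)L$ and $T\ge320\kappa$. We claim that, for $K_0$ large, for any initial shares and any agent $j$,

$$
\mathbb P\big(1-y_j(t)\le50Ge^{-\kappa/2}\big)\ge\tfrac12e^{-\kappa/10}\qquad(t\ge80\kappa). \tag{S9}
$$

By the Markov property it suffices to take $t=80\kappa$. Put $\tilde B_i(t)=B_i(t)-1_{i=j}\,t/20$, and consider the event that all $|\tilde B_i|\le\kappa/8$ up to time $80\kappa$. By the Cameron–Martin formula and symmetry, its probability is at least $e^{-\kappa/10}(1-4Ge^{-\kappa/10240})\ge\frac12e^{-\kappa/10}$.

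On this event let $\chi_i=\xi_ie^{-\tilde B_i}$ and $\rho=\sum_{i\ne j}\chi_i/\chi_j$. Equation (S3), with $\lambda=e^{-\kappa}$, yields

$$
\dot\rho\le Ge^{-3\kappa/4}(1+\rho)-\rho/20-e^{-5\kappa/4}\rho^2.
$$

We may assume $Ge^{-3\kappa/4}\le1/40$. The quadratic term gives $\rho(1)\le2e^{5\kappa/4}$ from any start. The linear term then gives $\rho(80\kappa)\le50Ge^{-3\kappa/4}$. Since $1-y_j\le e^{\kappa/4}\rho$, (S9) follows.

For $80\kappa\le s\le T-80\kappa$, apply (S9) to $y$ with $j=1$ and, independently, to $w$ with $j=2$. On both events, $y_1\ge1/2$ and $Z\le100G^2e^{-\kappa/2}$. Therefore

$$
\mathbb EH\ge\frac{e^{3\kappa/10}}{800G^2}-1\ge2
$$

for $K_0$ large. These times fill at least half of $[0,T]$, and $H\ge-1$ always. Hence $S>0$. ∎

### S5. Small rates

The logarithmic dependence on $\alpha$ in the next lemma is familiar from the parabolic Anderson model [15] and from the two-agent solution [9].

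**Lemma 5.** Let $G\to\infty$, $T/L\to\infty$, and $G^{-K}\le\alpha\le L^{-2}$ for a fixed $K$. Then

$$
\frac{U(\alpha|\alpha)}T=-\frac12+\frac L{2\kappa}+o(1),\qquad \alpha G\mathcal B\ge\frac{cT}L.
$$

*Proof.* Let $\Psi(\kappa)=\mathbb E\ln\xi_1(T)=U(\alpha|\alpha)+(1/2+\alpha)T$.

*Lower bound.* Let $M\sim\sqrt{2L}$ be the expected maximum of $G$ independent standard normals. Divide time into blocks of length $\ell=1+4\kappa^2/M^2$. In a block, keep only the paths that start at the richest agent and jump once, during the first unit of time, to the agent with the largest increment over the rest of the block. By Jensen's inequality in the jump time, $\mathbb E\ln\max_i\xi_i$ gains at least $M\sqrt{\ell-1}-\kappa=\kappa$ per block. A final jump to agent 1 costs $\kappa$. Hence

$$\Psi\ge\kappa(T/\ell-3)=(1-o(1))\,TL/2\kappa.$$

*Upper bound.* Put $\Xi=\sum\xi_i$ and $\chi_i=\xi_i+\lambda\Xi$. The drift of $\chi_i$ is at most $\chi_i/2+2\lambda\Xi$. Its quadratic variation rate is at least $\xi_i^2\ge\chi_i^2-2\chi_i\lambda\Xi$. For $0<q\le1$, the drift of $\chi_i^q$ is therefore at most $\frac{q^2}2\chi_i^q+3q(\lambda\Xi)^q$. Since $\Xi^q\le\sum\chi_i^q$, Gronwall's and Jensen's inequalities give

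$$
\Psi\le L/q+\ln2+T(q/2+3G\lambda^q).
$$

The choice $q=\min\{1,(L+\sqrt L)/\kappa\}$ makes $G\lambda^q\to0$ and matches the lower bound.

*Derivative.* By (S3), $\xi_1(T)$ is a power series in $e^{-\kappa}$ with positive coefficients, so $\Psi$ is convex. Thus

$$
\alpha G\mathcal B+\alpha T=-\Psi'(\kappa)\ge\frac{\Psi(\kappa)-\Psi(2\kappa)}\kappa\ge\frac{cT}L,
$$

while $\alpha T\le T/L^2$. ∎

### S6. Rates of order one

**Lemma 6.** If $\beta\le\alpha$ and $1+2\tilde\beta\le q\le\min(\nu,2)$, then

$$\int_0^t\mathbb Ey_1^2\,dt'\ge c\,\alpha\,t\,G^{-q}-1.$$

*Proof.* By (S2), $\frac d{dt}\mathbb Ey_1^q\ge-q^2\mathbb Ey_1^{q+1}+q\alpha G^{-q}\mathbb Ez_1^{q-1}$. Lemma 1(b) and Jensen's inequality give $\mathbb Ez_1^{q-1}\ge(1+1/\alpha)^{-2\alpha}\ge e^{-2}$. Integrate, using $y_1^{q+1}\le y_1^2$ and $y_1^q\le1$. ∎

In a homogeneous group, $\mathbb E(y_1-y_2)^2\ge2(\mathbb Ey_1^2-G^{-2})$. Combining (S7), Lemma 3(d) and Lemma 6 with $q=\nu$ gives, for $\alpha\le1/2$ and $T\ge2$,

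$$
\mathcal B\ge c\alpha^2\big(c\alpha TG^{-\nu}-1-TG^{-2}\big). \tag{S10}
$$

For $a>0$ put $\mathcal E_t=e^{B_1(t)-(1/2+a)t}$ and $\nu_*=1+2a$. Dufresne's identity [16] states that $a\int_0^\infty\mathcal E_t\,dt$ has the law of $\zeta=2a/\Gamma_{\nu_*}$. This variable has mean one. Its variance is $1/(\nu_*-2)$ if $\nu_*>2$, and infinite otherwise.

**Lemma 7.** Let $\beta=\alpha\to a\in(0,\infty)$, $G\to\infty$ and $T\ge L^5$. Fix $q\in(1,2]$ with $q<\nu_*$.

(a) Uniformly over times at least $L^4$, both $(z_1,z_2)$ and $(u_1,u_2)$ converge in law to two independent copies of $\zeta$.

(b) $\mathcal C\to2\psi'(\nu_*)$.

(c) $\mathcal B\le KTG^{-q}+o(1)$. If $\nu_*\le2$, then $G^2\mathcal B/T\to\infty$. If $\nu_*>2$, then
$$\mathcal B=\frac{(1+o(1))\,T}{G^2(\nu_*-2)^2}+o(1).$$

Part (a) is the Bouchaud–Mézard law [6]. We prove it because we need it uniformly in time.

*Proof.* (a) Fix $\ell$. On $[t-\ell,t]$, Lemma 1(a) gives $\mathbb E|y|^2\le\mathbb E\sum y_i^q\le KG^{1-q}$. Hence $X(t')/X(t)\to1$ in probability, uniformly on this interval. Restart (S3) at $t-\ell$. Then $z_i(t)$ equals

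$$\alpha\int_{t-\ell}^te^{B_i(t)-B_i(t')-(1/2+\alpha)(t-t')}\,dt',$$

plus a nonnegative term of mean $e^{-\alpha\ell}$, plus an error that vanishes in probability. These integrals are independent for different $i$. Let $G\to\infty$ and then $\ell\to\infty$. The proof for $u$ is the same.

We record a consequence. If nonnegative weights $\pi$ are independent of $z$, have sum at most one, and satisfy $|\pi|\to0$ in probability, then

$$
\sum_j\pi_j(z_j-1)\to0\quad\text{in probability}. \tag{S11}
$$

Indeed, truncate the $z_j$, compute the variance using (a), and remove the truncation using the bounded $q$-th moments. The same holds for $u$.

(b) Let $v$ be the wealth of the homogeneous group started from $(1,0,\dots,0)$, so that $w=v/\sum_j v_j$. On bounded time intervals, (S3) gives $\|v_j\|_2\le K/G$ for $j\ge2$. The martingale part of $\sum_{j\ge2}v_j$ therefore vanishes in the limit. Thus, in probability,

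$$
v_1(s)\to\mathcal E_s,\qquad\sum_{j\ge2}v_j(s)\to a\int_0^s\mathcal E_t\,dt,\qquad\sum_{j\ge2}v_j(s)^2\to0. \tag{S12}
$$

For fixed $s$, both $b$ and $\mathbb E[y_1/Z]$ tend to zero. By (a), (S11) and (S12),

$$
b-\mathbb EH\to\mathbb E\frac{\zeta\mathcal E_s}{\zeta\mathcal E_s+a\int_0^s\mathcal E_t\,dt}=\mathbb E\frac{\int_s^\infty\mathcal E_t\,dt}{\int_0^\infty\mathcal E_t\,dt},
$$

where $\zeta$ is independent of $\mathcal E$. The integral of this limit over $s\ge0$ is $-\partial_a\mathbb E\ln\int_0^\infty\mathcal E_t\,dt=2\psi'(\nu_*)$.

It remains to control large $s$. Lemmas 1 and 2 give $\mathbb E[\delta|k|]\le K\mathbb E\delta$. Lemma 1(a), applied to $\sum_j w_j^q$, gives

$$
\mathbb E\delta\le\|w_1(s)\|_2\le K(e^{-cs}+G^{-c}). \tag{S13}
$$

Use (S13) up to time $L^4$ and Lemma 3(a) afterwards. The times $s\ge\ell$ then contribute at most $Ke^{-c\ell}+o(1)$.

(c) Put $m=\min(y\cdot u,y\cdot u')$ and $\Delta=|y_1-y_2||u_1-u_2|$. For $s\ge L^4$ and every $y$, Lemma 1 gives

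$$
(y_1-y_2)^2\gamma_s(y)=\mathbb E_u\frac{\Delta^2}{m(m+\Delta)}\le\mathbb E_u(\Delta/m)^q\le K|y_1-y_2|^q. \tag{S14}
$$

So $b\le KG^{-q}$ at these times. End intervals of length $L^4$ contribute $o(1)$ to $\mathcal B$, by Lemma 3(b). Between them,

$$
G^2b=\frac{G-1}{4G}\,\mathbb E\frac{(z_1-z_2)^2(u_1-u_2)^2}{(y\cdot u)(y\cdot u')}\to(\operatorname{Var}\zeta)^2
$$

uniformly, because the denominator tends to one by (S11). The passage to the limit uses Fatou's lemma if $\nu_*\le2$. If $\nu_*>2$, it uses the moments of order above two from Lemma 1. ∎

### S7. Proof of Theorem 2

Pass to a subsequence along which $\alpha$ converges in $[0,\infty]$ and $G$ is constant or diverges. The hypotheses (i)–(iv) are mutually exclusive. It therefore suffices to show that each possible limit forces one of them, together with its conclusion. At a selected rate, $\mathcal B=\mathcal C$.

*Case $\alpha\to\infty$.* Lemma 4 gives $\alpha\sim T/4G^2$. This is (iv).

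*Case $\alpha\to a\in(0,\infty)$.* If $G$ were constant, (S7) and Lemma 3(c,d) would give $\mathcal B\ge cT$ and $\mathcal C\le K$, a contradiction. So $G\to\infty$, and Lemma 7 gives $\mathcal B\to2\psi'(\nu_*)$.

If $\nu_*>2$, then $T/G^2\to2(\nu_*-2)^2\psi'(\nu_*)$. This expression equals $2\sum_{n\ge0}[(\nu_*-2)/(\nu_*+n)]^2$, which increases strictly from $0$ to $\infty$. This is (iii).

If $\nu_*\le2$, Lemma 7(c) gives $T/G^2\to0$ and $\theta\ge\nu_*$. For $\nu_*=2$ this already gives $\theta=2$. For $\nu_*<2$, (S10) gives $\theta\le\nu_*$. This is (ii).

In both cases, convergence of the empirical distribution follows from exchangeability and Lemma 7(a). Jensen's inequality, monotonicity and Lemma 5 give $0\ge U(\alpha|\alpha)\ge U(L^{-2}|L^{-2})=o(T)$.

*Case $\alpha\to0$.* Theorem 1(b) forces $\alpha>G^{-K_0}$, so $G\to\infty$. Lemma 3(b,c) gives $T\ge cG\alpha$.

If $\alpha\le L^{-2}$, Lemmas 5 and 3(c) give $T\le KL^4(1+G\alpha)$. If $\alpha>L^{-2}$, then $\mathcal C\le KL^3$, and (S10) gives $T\le G^{1+o(1)}$. Since $\theta>0$, either alternative yields $\alpha=G^{\theta-1+o(1)}$ and $\theta\le1$.

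For $\theta<1$, the growth rate follows from Lemma 5 with $\kappa\sim(2-\theta)L$. For $\theta=1$, it follows by comparison with the rate $\min(\alpha,L^{-2})$. This is (i). ∎

### S8. Proof of Theorem 3

By (S4), a deviation loses exactly when $S(\beta|\alpha)$ has the sign of $\alpha-\beta$. In part (a) we take $s_0$ as in Lemma 4, and in part (b) we take $s_0=L^4$. In both parts $\alpha$ is bounded below, and Lemma 3(a) gives

$$
\int_{s_0}^\infty(\mathbb E\delta)^{1/2}ds+\alpha^{-1}\sup_{s\ge s_0}(\mathbb E\delta)^{1/2}\le\frac K{G^2\alpha}.
$$

Conditionally on $y$, Lemma 1(b) applied to $Gw$ bounds $\|1/Z\|_r$ and $\|1/Z'\|_r$ by $K/\min(1,\alpha s)$. By Lemma 2, $|b-\mathbb EH|\le K\,\mathbb Ez_1\,(\mathbb E\delta)^{1/2}$ for $s\ge s_0$. Since $z_1\le G$ and $H\ge-p$,

$$
S(\beta|\alpha)\ge\int_{s_0}^Tb\,ds-\int_0^{s_0}\mathbb Ep\,ds-\frac K{G\alpha}. \tag{S15}
$$

In the other direction, $H\le(y_1/Z)1_{w_1<1/2}$. By (S1), $\mathbb P(w_1<1/2)\le2\mathbb E(1-w_1)\le K\alpha s$. Hence $\mathbb EH\le K\,\mathbb Ey_1\,(1+(\alpha s)^{-1/2})$. Put $\omega=\alpha/\tilde\beta$. Whenever $\mathbb Ez_1(t)\le K(e^{-c\tilde\beta t}+\omega)$ for all $t$, these bounds give

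$$
S(\beta|\alpha)\le\int_{s_0}^Tb\,ds+\frac{Ks_0\omega}G. \tag{S16}
$$

**Proof of (a).** It suffices to prove the claim eventually along any sequence with $T/(G^2L)\to\infty$. Theorem 2 gives $\alpha\sim T/4G^2$, so $s_0\to0$. Put $h=(\alpha-\beta)/\alpha$.

*Small deviations.* Let $|h|\le1/2$. The sharing drift of each $z_i$ has the form $\bar\alpha-\alpha_iz_i$, where $\bar\alpha=\sum_j\alpha_jy_j$ and $\alpha_i$ both lie in $[\alpha/2,3\alpha/2]$. The computation of Lemma 1, now using only $|y|\le1$, bounds the positive and negative moments of $z_i$ of any fixed order.

Let $z^0$ be the homogeneous solution with the same noise, and put $\eta=z-z^0$. The maps $y\mapsto\operatorname{diag}(y)-yy^{\mathsf T}$ and $y\mapsto(y_i|y|^2-y_i^2)_i$ are Lipschitz on the simplex, with universal constants. By (S1),

$$
d\eta_i=\big[-\alpha\eta_i+\alpha hz_1(1_{i=1}-1/G)+\phi_i\big]dt+(\Sigma\,dB)_i,\qquad|\phi|+|\Sigma|\le K|\eta|.
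$$

For large $\alpha$, (S8) gives $\sup_t\|\eta\|_r\le K|h|$. Applied to $\eta_1-\eta_2-h$, it then gives

$$
\|\eta_1-\eta_2-h\|_r\le K|h|(\alpha^{-1/2}+|h|)\qquad(t\ge s_0).
$$

We now compare $S(\beta|\alpha)$ with $S(\alpha)=0$. Every average $\pi\cdot z$ changes by at most $|\eta|$. So the integral of (S6) changes by $O(|h|/\alpha)$. Since $\mathbb E|1-u_1|\le2$, the definition of $b$ shows that it changes by $O(|h|)$ at every $s$. The two end intervals of length $s_0$ therefore contribute $o(|h|)$.

Between the end intervals, $z_1\gamma_s(y)$ changes by $O(|h|/\alpha)$ in $\|\cdot\|_2$, and $\|z_1^0-z_2^0\|_2\le K\alpha^{-1/2}$. Thus $\mathbb E[z_1(z_1-z_2)\gamma_s(y)]$ changes by

$$
\mathbb E[(\eta_1-\eta_2)z_1\gamma_s(y)]+O(|h|\alpha^{-3/2})=\frac h\alpha\big(1+o(1)+O(|h|)\big).
$$

By (S5),

$$S(\beta|\alpha)=2(1-1/G)\,h\,\big(1+o(1)+O(|h|)\big).$$

This has the sign of $h$ for $0<|h|\le h_0$, where $h_0$ is a small universal constant.

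*Large deviations.* For every $\beta$, symmetry among the other agents gives $\mathbb E[z_1z_2]=\mathbb E[z_1(G-z_1)]/(G-1)$. By (S5) and Lemma 4,

$$
2G^2\alpha\,b=(1+o(1))\,\mathbb Ez_1^2-(1+o(1))\,\mathbb Ez_1\qquad(s\ge s_0),
$$

uniformly in $\beta$. By (S2), $m=\mathbb Ez_1$ and $N=\|z_1\|_2$ satisfy

$$
\dot m\ge\alpha-(\tilde\beta+1)m,\qquad\dot N\le\alpha-(\tilde\beta-2)N.
$$

If $h\ge h_0$, then $\tilde\beta\le\alpha(1-h_0/2)$, so $m\ge1+h_0/3$ for $t\ge1$. Hence $2G^2\alpha b\ge h_0/4$ for $t\ge1$, while $2G^2\alpha b\ge-1$ for $t\le1$. By (S15), $S(\beta|\alpha)\ge c-o(1)>0$.

If $h\le-h_0$, then $\omega\le1/(1+h_0/2)$. For $t\ge1$, both $m$ and $N$ equal $(1+o(1))\omega$, so $2G^2\alpha b\le-c\omega$. Also $\int_0^1N^2dt\le K\omega$. The inequality for $N$ verifies the hypothesis of (S16), which gives $S(\beta|\alpha)\le(-c+o(1))\,\omega<0$. ∎

**Proof of (b).** Put $a=(\theta-1)/2$. We consider rates $\alpha$ converging to a limit in $[a,1/2)$, and a fixed $q\in(1,\lim\nu)$.

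*Bounds on the benefit.* The shares of agents $2,\dots,G$ within their own total $\tilde X=X-x_1$ obey the homogeneous equation for $G-1$ agents, with a random rate at least $\alpha(1-1/G)$. Increasing the rate lowers the drift of the sum of their $q$-th powers. The proof of Lemma 1(a) thus gives $\mathbb Ey_2^q\le KG^{-q}$ for every $\beta$.

Separate the cases $y_1\ge y_2$ and $y_1<y_2$. For $s\ge s_0$, Lemma 3(d) and (S14) give

$$cy_1^2-Ky_2^q\le y_1(y_1-y_2)\gamma_s(y)\le Ky_1^q.$$

Therefore

$$
c\,\mathbb Ey_1^2-KG^{-q}\le b\le K\,\mathbb Ey_1^q. \tag{S17}
$$

*Cheaters.* Let $0\le\beta\le a-\epsilon+o(1)$. Use (S17) with $q=\theta-\epsilon/2$, and Lemma 6 with exponent $\theta-3\epsilon/2$. Then (S15) gives

$$S(\beta|\alpha)\ge G^{3\epsilon/2+o(1)}.$$

Selected rates tend to $a$ by Theorem 2, so (S4) proves the first claim.

*A moment bound for the deviator.* Fix $\beta_0>0$ and $1\le r<1+2\beta_0$. We claim that, for large $G$,

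$$
\|z_1(t)\|_r\le K(e^{-c\beta t}+1/\beta)\qquad(\beta\ge\beta_0,\ t\ge0). \tag{S18}
$$

Let $Y(t)$ be the growth factor of the total wealth of a homogeneous group of size $G-1$ and rate $\alpha(1-1/G)$. Let $F(t)$ be the supremum of $\mathbb EY(t)^{-r}$ over initial shares. The function $F$ is submultiplicative, and $F(t)\le e^{r(r+1)t/2}$. By linearity and convexity, the supremum is attained with a single initial owner.

The same exponential bound with exponent $2r$ gives uniform integrability. Hence (S12) shows that $\limsup_GF(\ell)\le K$ for each $\ell\ge1$, with $K$ independent of $\ell$. Indeed, the limit of $Y(\ell)$ is at least a constant times $\int_0^1e^{B_1(t)}dt$. Taking $\ell$ large, we obtain $F(t)\le Ke^{\epsilon't}$ for any fixed $\epsilon'>0$ and all large $G$.

Put $D(t',t)=\exp\{B_1(t)-B_1(t')-[1/2+\beta(1-1/G)](t-t')\}$. Solving the equation for $x_1$ gives

$$
z_1(t)\le2D(0,t)\frac{\tilde X(0)}{\tilde X(t)}+\alpha\int_0^tD(t',t)\frac{\tilde X(t')}{\tilde X(t)}\,dt'.
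$$

Deleting the gifts of agent 1 after time $t'$ shows that $\tilde X(t)/\tilde X(t')\ge e^{-\alpha(t-t')/G}\,Y(t-t')$. Given the past at $t'$, this copy of $Y$ is independent of $D(t',t)$. Also $\|D(t',t)\|_r=e^{[(r-1)/2-\beta(1-1/G)](t-t')}$. For small $\epsilon'$, the integrand therefore has $r$-norm at most $Ke^{-c\beta(t-t')}$. This proves (S18), with constants uniform for $\alpha\in[a,1/2]$.

*Approximate equilibrium.* Fix $\epsilon\le a/2$ with $\theta+2\epsilon<2$. Take $\alpha=a+\epsilon$ and $q=\theta+\epsilon$, so that $TG^{-q}\to0$. There are three ranges of $\beta$.

- If $\beta\le a-\epsilon$, the deviation loses, as shown above.
- If $a-\epsilon\le\beta\le\alpha$, then (S18) with $\beta_0=a/2$ and $r=1$ gives $\mathbb Ez_1\le K$. For $s\ge1$ we have $\mathbb Ep\le K\,\mathbb Ez_1\,\|w_1\|_2$, so (S13) gives $\int_0^{s_0}\mathbb Ep\,ds\le K$. By (S15) and (S17), $S(\beta|\alpha)\ge-K-o(1)$, with $K$ independent of $\epsilon$. The gain is at most $2K\epsilon+o(1)$.
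- If $\beta\ge\alpha$, use (S18) with $\beta_0=\alpha$ and $r=q$. By (S16) and (S17), $S(\beta|\alpha)\le K(TG^{-q}+L^4/G)/\beta$. The gain is $o(1)$, uniformly in $\beta$.

Letting $\epsilon\to0$ sufficiently slowly gives the rates $\alpha^\circ$. ∎
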